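# An exact conditional likelihood for spatial Gibbs point processes with dummy points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logistic regression fits a Gibbs point process by classifying points as data or dummy, as if these labels were independent. We study the exact likelihood of the labels given the unlabelled union of the data and a Poisson dummy pattern of intensity $\rho$. We consider stationary ergodic log-linear models of finite range, under growth, moment and identifiability conditions. At every parameter value, with no mixing or uniqueness assumption, the conditional information per unit volume is finite, the maximiser is asymptotically normal, and Wilks' theorem holds. The asymptotic covariance is at most that of logistic regression with the same dummy points. As $\rho\to\infty$ it decreases to the Cramér–Rao bound of the border-corrected likelihood. For unmarked, locally stable models with an intercept, a trivial tail and a Poincaré inequality with constant $K$, a correction of the intercept brings the covariance within a factor $1+2K^2/\rho^2$ of that bound. For the pairwise interaction models in this class the order $\rho^{-2}$ is exact.

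*Keywords:* conditional likelihood, dummy points, Fisher information, logistic regression, phase transition, Wilks' theorem.

## 1 Introduction

The asymptotic theory of maximum likelihood for Gibbs point processes is obstructed by phase transitions. The estimate is consistent in great generality (Dereudre and Lavancier, 2017), but the normal limits of Mase (1992) and Jensen (1993) require sparse patterns or weak interaction. Recent central limit theorems (Hirsch et al., 2026) and mixing results (Göbel et al., 2026) cover much larger parameter regions, all within the uniqueness regime. The obstruction is real: for the Ising model the rate of convergence changes at the critical temperature (Pickard, 1987).

Local estimating functions are asymptotically normal regardless of phase transitions (Jensen and Künsch, 1994). However, they need sandwich variances, and attempts to optimise them have involved approximations (Coeurjolly et al., 2016). A convenient one is the logistic regression score of Baddeley, Coeurjolly, Rubak and Waagepetersen (2013). A random dummy pattern $D$ is added to the data $X$, and the label of each point of $X\cup D$ is regressed on its neighbourhood. Those authors note that the criterion has the form of a Bernoulli likelihood conditional on $X\cup D$. When $X$ has interactions the labels are dependent, so it is not their likelihood.

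In this paper we ask what happens when the conditioning is carried out exactly. One might expect to meet all the difficulties of maximum likelihood again. We show instead that, for log-linear models of finite range satisfying conditions (A1)–(A4) below, Poisson dummy points regularise the likelihood.

First, the expected conditional log-likelihood ratio obeys a quadratic bound that uses only local moments of $X$. Second, the classical likelihood asymptotics hold at every parameter value and in every ergodic phase. Third, the estimate is asymptotically at least as precise as logistic regression with the same dummy points, and its covariance tends to the Cramér–Rao bound as $\rho\to\infty$. Under a further condition (A5), which holds for a wide range of repulsive pair potentials, the gap is $O(\rho^{-2})$ for the interaction parameters. In logistic regression, by comparison, Poisson dummy points contribute a variance of order $\rho^{-1}$. To our knowledge this conditional likelihood has not previously been analysed as an estimation method for Gibbs processes.

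Section 2 fixes notation and assumptions. Section 3 defines the likelihood, relates it to earlier work and states the quadratic bound. Section 4 contains the asymptotic results and Section 5 gives examples. All proofs are in the appendices.

## 2 Background and notation

Let $\mathbb S=\mathbb R^d\times\mathbb M$, where $\mathbb M$ is a Polish mark space with a probability measure $\mu$. A marked point is $u=(\bar u,m)$, and $0^M$ is a point at the origin with an independent mark of law $\mu$. For $A\subseteq\mathbb R^d$, $\int_A\mathrm du$ denotes integration over $A\times\mathbb M$ against Lebesgue measure times $\mu$. For a locally finite configuration $x$, $x_A$ is the part located in $A$ and $n(x)$ is the number of points.

We write $|A|$ for volume, $A\oplus r$ for the set of points within distance $r$ of $A$, and $\mathcal B(\bar u,r)$ for a closed ball. Cubes are open and parallel to the axes. We put $\Delta_uF(x)=F(x\cup u)-F(x)$ and $\Delta^k_{\mathbf u}=\Delta_{u_1}\cdots\Delta_{u_k}$. For symmetric matrices, $B\preceq B'$ means that $B'-B$ is positive semidefinite. Finally $y^{\otimes2}=yy^\top$, and $e_1$ is the first coordinate vector.

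### 2.1 Log-linear Gibbs models

Let $T$ and $H$ be measurable functions of finite configurations, with values in $\mathbb R^p$ and $[0,\infty)$. Suppose that $H(\emptyset)=1$ and $H(x\cup u)=H(u,x)H(x)$ for a function $H(u,x)\ge0$. We consider the conditional intensity
$$\lambda_\theta(u,x)=H(u,x)e^{\theta^\top t(u,x)},\qquad t(u,x)=\Delta_uT(x),$$
and assume the following.

**(A1)** $t(u,x)$ and $H(u,x)$ are translation invariant and depend on $x$ only through $x_{\mathcal B(\bar u,R)}$, for some $R>0$.

**(A2)** There are $\kappa,q\ge0$ such that $\|t(u,x)\|\le\kappa\{1+n(x_{\mathcal B(\bar u,R)})\}^q$ for all $u$ and $x$.

For a point process $X$, a bounded Borel set $A$ and a configuration $x$ in $A$, let $\partial A=(A\oplus R)\setminus A$ and
$$T_A(x)=T(x\cup X_{\partial A})-T(X_{\partial A}),\qquad H_A(x)=H(x\cup X_{\partial A})/H(X_{\partial A}).$$
Let $\mathcal F_A=\sigma(X_{A^c})$. The process is Gibbs with parameter $\theta^\star$ if, for every such $A$, $H(X_A)>0$ almost surely and the density of $X_A$ given $\mathcal F_A$, relative to the unit rate Poisson process, is proportional to $H_A(x)\exp\{\theta^{\star\top}T_A(x)\}$. With $\lambda=\lambda_{\theta^\star}$, the Georgii–Nguyen–Zessin (GNZ) formula then holds (Nguyen and Zessin, 1979):
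$$\mathrm E\sum_{u\in X}f(u,X\setminus u)=\mathrm E\int f(u,X)\lambda(u,X)\,\mathrm du,\qquad f\ge0 .$$

**(A3)** $X$ is a stationary ergodic Gibbs process with parameter $\theta^\star$, and $\mathrm E\,n(X_{[0,1]^d})^{2q+2}<\infty$.

**(A4)** For every $y\ne0$, $\mathrm P\{y^\top t(0^M,X)\ne0,\ H(0^M,X)>0\}>0$.

Condition (A4) is the identifiability condition of Baddeley et al. (2013). The moment condition is automatic under local stability, that is, when $\lambda$ is bounded. Conditions (A1)–(A2) cover the Strauss process and its multiscale, multitype and hard core variants, Geyer's saturation and triplet processes, and the area-interaction process.

## 3 An exact conditional likelihood

### 3.1 Likelihood function

Let $D$ be a Poisson process on $\mathbb S$ with constant intensity $\rho\in(0,\infty)$, independent of $X$. Put $Z=X\cup D$ and $\mathcal G_A=\sigma(Z,X_{A^c})$. Thus $\mathcal G_A$ records all points, but only the labels outside $A$.

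**Proposition 3.1.** *Assume (A1) and let $X$ be Gibbs with parameter $\theta^\star$. The law of $X_A$ given $\mathcal G_A$ is $\pi_{A,\theta^\star}$, where*
$$\pi_{A,\theta}(x)=\frac{\rho^{-n(x)}H_A(x)e^{\theta^\top T_A(x)}}{\sum_{x'\subseteq Z_A}\rho^{-n(x')}H_A(x')e^{\theta^\top T_A(x')}},\qquad x\subseteq Z_A. \tag{3.1}$$

The conditional log-likelihood is $\mathsf{CL}_A(\theta)=\log\pi_{A,\theta}(X_A)$. It uses the data in $A\oplus R$ and involves no integral. It is concave and finite on all of $\mathbb R^p$, even where no Gibbs process exists. Its score and information at $\theta^\star$ are
$$U_A=T_A(X_A)-\mathrm E[T_A(X_A)\mid\mathcal G_A],\qquad J_\rho(A)=\operatorname{Var}U_A, \tag{3.2}$$
and
$$\mathsf{CL}_A(\theta^\star+h)-\mathsf{CL}_A(\theta^\star)=h^\top U_A-\log\mathrm E[e^{h^\top U_A}\mid\mathcal G_A]. \tag{3.3}$$
Replacing $\mathcal G_A$ by $\mathcal F_A$ in (3.2) defines $U_A^\infty$ and $J_\infty(A)$. These are the score and Fisher information of the ordinary border-corrected likelihood.

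### 3.2 Relation to existing methods

#### 3.2.1 Logistic regression

Under (3.1), a point $u\in Z_A$ is a data point with conditional probability $\lambda_\theta(u,X\setminus u)/\{\lambda_\theta(u,X\setminus u)+\rho\}$ given the other labels. Hence the criterion of Baddeley et al. (2013) is the pseudolikelihood of (3.1). For Poisson models the two coincide, and give the case-control likelihood of Diggle and Rowlingson (1994).

The logistic score at $\theta^\star$ belongs to the family
$$s_W=\sum_{u\in X_W}g(u,X\setminus u)-\frac1\rho\sum_{u\in D_W}g(u,X)\lambda(u,X). \tag{3.4}$$
It corresponds to $g=\rho t/(\lambda+\rho)$. The Monte Carlo Barker estimating functions of Baddeley et al. correspond to $g=Bt/(\lambda+B)$ with $B>0$.

#### 3.2.2 Conditioning on a noisy copy

Laws of the form (3.1) arise as posterior distributions when Strauss points are to be separated from Poisson noise (Redenbach et al., 2015). Deliberately adding noise and conditioning on the result is known as data fission (Leiner et al., 2025), where it serves inference after model selection.

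That noisy observations limit conditional fluctuations is familiar from the bound on the specific heat of spin glasses due to Nishimori (1981), and from stochastic localisation (El Alaoui and Montanari, 2022). Theorem 3.2 below is in this spirit. Conditioned systems may nevertheless have long-range dependence (Nahum and Jacobsen, 2025), and we neither prove nor use mixing of the labels.

#### 3.2.3 Coding

Conditioning on corridors to make blocks independent is the coding idea of Besag (1974). Approximation in mean square by block sums is also the route to the central limit theorem of Newman (1980), who assumes positive association and finite susceptibility. Here the approximation comes from nested conditional expectations, and the finiteness comes from the dummy points.

### 3.3 A quadratic bound

Partition $\mathbb R^d$ into half-open cubic cells of side $R$, and let $m(A)$ be the number of cells meeting $A$.

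**Theorem 3.2.** *Assume (A1)–(A2). Let $X$ be any point process, not necessarily Gibbs or stationary, such that $\sup_C\mathrm E\,n(X_C)^{2q+2}<\infty$, the supremum being over cells. Define $U_A$ by (3.2). Then for all bounded Borel $A$ and all $h\in\mathbb R^p$,*
$$\mathrm E\|U_A\|^2\le c\,m(A),\qquad \mathrm E\log\mathrm E[e^{h^\top U_A}\mid\mathcal G_A]\le c\|h\|^2m(A),$$
*where $c$ depends only on $d,R,\kappa,q,\rho$ and the supremum.*

For a Gibbs process, the second bound says that
$$0\le\mathrm E\{\mathsf{CL}_A(\theta^\star)-\mathsf{CL}_A(\theta)\}\le c\|\theta-\theta^\star\|^2m(A).$$
This excludes two singularities that phase transitions can create in the ordinary likelihood: infinite curvature at a critical point, and a corner at a first-order transition. The reason is that Poisson superposition can be inverted locally. There is an unbiased predictor of $T_A(X_A)$ based on $Z$ whose error is driven by the independent dummy points, however dependent $X$ may be.

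## 4 Theoretical results for stationary models

Throughout this section we assume (A1)–(A4), and $W_n$ denotes a sequence of cubes whose sides tend to infinity.

**Definition 4.1.** Sets are *separated* if any two points in different sets are more than $R$ apart. A sequence $(A_n)$ is *admissible* if each $A_n$ is a finite nonempty union of separated cubes, and the smallest side of these cubes tends to infinity.

The main case is $A_n=W_n$. Let $\widehat\theta(A)$ denote the maximiser of $\mathsf{CL}_A$ over $\mathbb R^p$.

**Theorem 4.2.** *For every $\rho\in(0,\infty)$ there is a finite positive definite matrix $J_\rho$ such that the following hold for every admissible sequence.*

*(i) $|A_n|^{-1}J_\rho(A_n)\to J_\rho$.*

*(ii) With probability tending to one, $\widehat\theta_n=\widehat\theta(A_n)$ exists and is unique, and*
$$|A_n|^{1/2}(\widehat\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma_\rho),\qquad\Sigma_\rho=J_\rho^{-1}.$$

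*(iii) $-|A_n|^{-1}\nabla^2\mathsf{CL}_{A_n}(\widehat\theta_n)\to J_\rho$ in probability.*

*(iv) If $\Theta_0$ is an affine subspace of codimension $r\ge1$ containing $\theta^\star$, then*
$$2\Big\{\sup_{\mathbb R^p}\mathsf{CL}_{A_n}-\sup_{\Theta_0}\mathsf{CL}_{A_n}\Big\}\xrightarrow{d}\chi^2_r .$$

For $A=W_n$ the sum in (3.1) has exponentially many terms. This cost can be avoided with no asymptotic loss. Let
$$Q_L=(0,L)^d,\qquad Q_{L,k}=Q_L+(L+R)k,\quad k\in\mathbb Z^d,$$
and let $A^L$ be the union of the blocks $Q_{L,k}$ contained in $A$. The likelihood on $A^L$ factorises over the blocks.

**Corollary 4.3.** *If $L_n\to\infty$ and $L_n^d=o(|W_n|)$, then $|W_n|^{1/2}\{\widehat\theta(W_n^{L_n})-\widehat\theta(W_n)\}\to0$ in probability. If also $\lambda$ is bounded and $L_n^d=o(\log|W_n|)$, the expected total number of terms in the normalising sums of the blocks is $|W_n|^{1+o(1)}$.*

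The block size need not be adapted to any correlation length. We next compare $\widehat\theta_n$ with the estimating functions (3.4).

**Theorem 4.4.** *Let $g$ be translation invariant with values in $\mathbb R^p$. Suppose that $S=\mathrm E[(gt^\top\lambda)(0^M,X)]$ exists and is invertible, and that $G=\lim|W_n|^{-1}\operatorname{Var}s_{W_n}$ exists. Then*
$$\Sigma_\rho\preceq S^{-1}GS^{-\top}.$$
*For the logistic score and the Strauss model $\lambda_\theta(u,x)=\exp\{\theta_1+\theta_2n(x_{\mathcal B(u,R)})\}$ with $\theta_2^\star<0$, the difference is positive definite for every $\rho$.*

The following result is the counterpart of the variance decomposition of Baddeley et al. (2013), with the Cramér–Rao bound as the reference in place of maximum pseudolikelihood. Its last part uses an additional condition.

**(A5)** The process is unmarked, $t_1\equiv1$, $\lambda$ is bounded, and the tail $\sigma$-field $\bigcap_r\mathcal F_{\mathcal B(0,r)}$ is trivial. Moreover there is $K<\infty$ such that, for every cube $W$, almost every boundary condition and every bounded measurable $F$,
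$$\operatorname{Var}[F(X_W)\mid\mathcal F_W]\le K\,\mathrm E\Big[\int_W\{\Delta_uF(X_W)\}^2\mathrm du\Bigm|\mathcal F_W\Big]. \tag{4.1}$$

**Theorem 4.5.** *(i) The Cramér–Rao bound $\Sigma_\infty=\lim|W_n|J_\infty(W_n)^{-1}$ exists, although it may be singular. The matrix $\Sigma_\rho$ decreases to $\Sigma_\infty$ as $\rho\uparrow\infty$.*

*(ii) For every $\rho$, we have $\Sigma_\rho\succeq\Sigma_\infty+\Gamma_\rho^{-1}$, where $\Gamma_\rho$ is the finite positive definite matrix*
$$\Gamma_\rho=\sum_{k\ge0}\frac{\rho^{k+1}}{(k+1)!}\int_{\mathbb S^k}\mathrm E\big[\{\Delta^k_{\mathbf v}t(0^M,X)\}^{\otimes2}\big]\mathrm d\mathbf v .$$

*(iii) Under (A5), for every $\rho$,*
$$\Sigma_\rho\preceq\Big(1+\frac{2K^2}{\rho^2}\Big)\Sigma_\infty+\frac{e_1e_1^\top}{\rho}.$$

In (iii) only the intercept suffers a loss of order $\rho^{-1}$. This loss is removed by replacing $\rho$ in (3.1) with the realised dummy intensity, which gives
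$$\check\theta_n=\widehat\theta_n+e_1\log\frac{n(D_{A_n})}{\rho|A_n|}.$$

**Corollary 4.6.** *If $t_1\equiv1$ and $(A_n)$ is admissible, then $|A_n|^{1/2}(\check\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\check\Sigma_\rho)$ with $\check\Sigma_\rho=\Sigma_\rho-e_1e_1^\top/\rho$. Under (A5),*
$$\Sigma_\infty\preceq\check\Sigma_\rho\preceq(1+2K^2/\rho^2)\,\Sigma_\infty .$$

**Remark 4.7** (Sharpness). For pairwise interactions $\Delta^2t=0$, so $\Gamma_\rho=O(\rho^2)$ as $\rho\to\infty$. Under (A5), parts (ii) and (iii) of Theorem 4.5 then show that the excess variance of each parameter other than the intercept is of exact order $\rho^{-2}$.

**Remark 4.8** (Ergodicity and uniformity). A stationary Gibbs process is a mixture of ergodic ones. If almost all components satisfy (A3)–(A4), then the $\chi^2$ limit, and the standard normal limit of $\widehat\theta_n$ studentised by the observed information, pass to the mixture by dominated convergence. All limits are for fixed $\theta^\star$; we do not claim uniformity in $\theta^\star$.

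## 5 Examples

The examples illustrate the theorems. We have not studied finite-sample performance by simulation.

### 5.1 Area-interaction process

Here $t$ and $\lambda$ are bounded for every $\theta$. Theorem 4.2 therefore applies to every ergodic phase at every parameter. This includes the region of phase coexistence (Ruelle, 1971) and its boundary. Wald intervals and likelihood ratio tests have their usual asymptotic calibration throughout the phase diagram.

### 5.2 Repulsive pair potentials

Consider an unmarked model with an intercept, in which $\lambda(u,x)=\beta\exp\{-\sum_{v\in x}\phi(u-v)\}$ for a symmetric $\phi\ge0$ of bounded support. Define
$$\beta_{\rm spec}^{-1}=\sup_{\|f\|_2=1}\iint f(u)f(v)\{e^{-\phi(u-v)}-1\}\,\mathrm du\,\mathrm dv,$$
and suppose that $\beta<\beta_{\rm spec}$. Kondratiev et al. (2013), in the form stated by Göbel et al. (2026, Theorem 1.12), prove that in every bounded region $W$ and for every boundary condition
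$$\operatorname{Var}F\le(1-\beta/\beta_{\rm spec})^{-1}\,\mathrm E\int_W\lambda(u,X)(\Delta_uF)^2\mathrm du .$$
The Gibbs measure is unique (Göbel et al., 2026, Theorem 1.1), and hence has a trivial tail. So (A5) holds with $K=\beta/(1-\beta/\beta_{\rm spec})$.

For the planar Strauss process, Table 1 of Göbel et al. gives $\beta_{\rm spec}\ge7.55/\{(1-e^{\theta_2})\pi R^2\}$. The simulation study of Baddeley et al. (2013) has $\beta=1000$, $e^{\theta_2}=0.5$ and $R=0.01$, so $K<1021.3$. With their choice $\rho=80^2$, the asymptotic variance of every linear combination of the coordinates of $\check\theta_n$ is at most 5.1% above the Cramér–Rao bound.

## Appendices

## A Proof of Proposition 3.1

Up to null sets, $\mathcal G_A=\sigma(Z_A,X_{A^c},D_{A^c})$. Given $(X_{A^c},D_{A^c})$, the pair $(X_A,D_A)$ has density at $(x,x')$ proportional to $H_A(x)e^{\theta^{\star\top}T_A(x)}\rho^{n(x')}$, relative to two independent unit rate Poisson processes. Under this reference law, given the union $z$, the first process is uniform on the subsets of $z$. Since $\rho^{n(x')}=\rho^{n(z)}\rho^{-n(x)}$, Bayes' formula gives (3.1). ∎

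## B Proof of Theorem 3.2

In Steps 1–3 we condition on $X$, so that $T_A$ is a fixed function. By (A2), $\|\Delta^k_{\mathbf u}T_A(x)\|$ is at most $2^k$ times a polynomial in $n(x)+k$. All series below therefore converge absolutely.

*Step 1. Inverting the superposition.* For a polynomially bounded $F$, the value $F(x\cup D_A)$ is the sum of $\Delta^k_{\mathbf u}F(x)$ over all subsets $\{u_1,\dots,u_k\}$ of $D_A$. The factorial moment measures of the Poisson process give
$$\mathrm EF(x\cup D_A)=\sum_{j\ge0}\frac{\rho^j}{j!}\int_{A^j}\Delta^j_{\mathbf u}F(x)\,\mathrm d\mathbf u .$$
Define
$$\widetilde T_A(z)=\sum_{k\ge0}\frac{(-\rho)^k}{k!}\int_{A^k}\Delta^k_{\mathbf u}T_A(z)\,\mathrm d\mathbf u .$$
Since $\sum_{j+k=i}\rho^j(-\rho)^k/(j!\,k!)=0$ for $i\ge1$,
$$\mathrm E\,\widetilde T_A(x\cup D_A)=T_A(x)\quad\text{for every configuration $x$ in $A$}. \tag{B.1}$$
The function $\widetilde T_A$ depends on $X$ only through $X_{A^c}$. Hence $\widetilde T_A(Z_A)$ is $\mathcal G_A$-measurable, and
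$$M_A=\widetilde T_A(Z_A)-T_A(X_A)\quad\text{satisfies}\quad\mathrm E[M_A\mid X]=0 .$$

*Step 2. The inverse is local.* For $u$ located in $A$,
$$\Delta_u\widetilde T_A(z)=\sum_{k\ge0}\frac{(-\rho)^k}{k!}\int_{A^k}\Delta^k_{\mathbf v}t(u,z\cup X_{A^c})\,\mathrm d\mathbf v .$$
By (A1) the integrand vanishes unless every $\bar v_i$ lies in $\mathcal B(\bar u,R)$. By (A2) its norm is at most $2^k\kappa(1+k)^q(1+n_u)^q$, where $n_u$ is the number of points of $z\cup X_{A^c}$ in that ball. Thus
$$\|\Delta_u\widetilde T_A(z)\|\le\tilde\kappa(1+n_u)^q,\qquad\tilde\kappa=\kappa\sum_{k\ge0}\frac{\{2\rho|\mathcal B(0,R)|\}^k(1+k)^q}{k!}. \tag{B.2}$$

*Step 3. A martingale bound that depends only on $Z$.* Let $C_1,\dots,C_m$ be the cells meeting $A$. Put $D_j=D_{A\cap C_j}$ and $\mathcal H_j=\sigma(X,D_1,\dots,D_j)$. Then $M_A=\sum_j\delta_j$, where $\delta_j=\mathrm E[M_A\mid\mathcal H_j]-\mathrm E[M_A\mid\mathcal H_{j-1}]$.

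Let $D'$ be an independent copy of $D$, and let $\mathrm E'$ integrate over $D'$ only. Let $N_j$ and $N_j'$ count the points of $Z$ and $D'$ in the $3^d$ cells equal or adjacent to $C_j$. Write $\widetilde T_A(Z_A)=\Psi(D_1,\dots,D_m)$. Then
$$\delta_j=\mathrm E'\big[\Psi(D_1,\dots,D_j,D'_{j+1},\dots,D'_m)-\Psi(D_1,\dots,D_{j-1},D'_j,\dots,D'_m)\big].$$
Delete the points of $D_j$ one at a time and then insert those of $D'_j$. There are at most $N_j+N_j'$ steps, and by (B.2) each changes $\Psi$ by at most $\tilde\kappa(1+N_j+N_j')^q$. Since $1+N_j+N_j'\le(1+N_j)(1+N_j')$,
$$\|\delta_j\|\le c_0(1+N_j)^{q+1},\qquad c_0=\tilde\kappa\,\mathrm E(1+N_1')^{q+1}.$$
The count $N_j$ is the sum of an $\mathcal H_{j-1}$-measurable count, which is at most $N_j$, and an independent Poisson count stochastically smaller than $N_j'$. Therefore
$$\mathrm E[\|\delta_j\|^2\mid\mathcal H_{j-1}]\le c_1(1+N_j)^{2q+2},\qquad c_1=c_0^2\,\mathrm E(1+N_1')^{2q+2}.$$
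So both $\sum_j\|\delta_j\|^2$ and $\sum_j\mathrm E[\|\delta_j\|^2\mid\mathcal H_{j-1}]$ are at most
$$V=c_1\sum_j(1+N_j)^{2q+2},$$
which is a function of $Z$ alone.

We now use the self-normalisation argument of Bercu and Touati (2008). For real $s$ we have $e^{s-s^2/2}\le1+s+s^2/2$. With $s_j=h^\top\delta_j$, it follows that
$$\exp\sum_{i\le j}\Big\{s_i-\tfrac12s_i^2-\tfrac12\mathrm E[s_i^2\mid\mathcal H_{i-1}]\Big\}$$
is a supermartingale. Consequently
$$\mathrm E\exp(h^\top M_A-\|h\|^2V)\le1\quad\text{for all }h. \tag{B.3}$$

*Step 4. Conclusion.* The moment assumption gives $\mathrm EV\le c\,m(A)$. We have $U_A=-M_A+\mathrm E[M_A\mid\mathcal G_A]$, so $\mathrm E\|U_A\|^2\le\mathrm E\|M_A\|^2\le\mathrm EV$. Since $\mathrm EM_A=0$ and $V$ is $\mathcal G_A$-measurable,
$$\mathrm E\log\mathrm E[e^{h^\top U_A}\mid\mathcal G_A]=\|h\|^2\,\mathrm EV+\mathrm E\log\mathrm E[e^{-h^\top M_A-\|h\|^2V}\mid\mathcal G_A].$$
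The last term is nonpositive by Jensen's inequality and (B.3). ∎

## C Proof of Theorem 4.2 and Corollary 4.3

### C.1 Convergence of the information

In this subsection we allow $\rho=\infty$, in which case $\mathcal G_A$ and $U_A$ stand for $\mathcal F_A$ and $U_A^\infty$. All scores are square integrable by (A2)–(A3).

**Lemma C.1.** *(i) If $A\subseteq B$, then $U_A=U_B-\mathrm E[U_B\mid\mathcal G_A]$ and $\operatorname{Var}(U_B-U_A)=J_\rho(B)-J_\rho(A)$.*

*(ii) Let $A$ be a finite union of separated sets $B_j$. Given $\mathcal G_A$, the $X_{B_j}$ are independent, and each has the same conditional law as given $\mathcal G_{B_j}$. Moreover $U_A=\sum_jU_{B_j}$ and $J_\rho(A)=\sum_jJ_\rho(B_j)$.*

*Proof.* (i) The difference $T_B(X_B)-T_A(X_A)=T_B(X_{B\setminus A})$ is $\mathcal F_A$-measurable, and $\mathcal G_B\subseteq\mathcal G_A$. This gives the first identity. The second follows by orthogonality.

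(ii) By (A1), $T_A(x)=\sum_jT_{B_j}(x_{B_j})$ and $H_A(x)=\prod_jH_{B_j}(x_{B_j})$, where the functions $T_{B_j}$ and $H_{B_j}$ depend on $X$ only through $X_{A^c}$. Hence (3.1), or the Gibbs density if $\rho=\infty$, factorises. ∎

Put $\ell=L+R$ and $J_\rho^L=\ell^{-d}J_\rho(Q_L)$.

**Lemma C.2.** *Each $J_\rho^L$ is positive definite. For every $y$, as $L\to\infty$,*
$$y^\top J_\rho^Ly\to\sup_Ly^\top J_\rho^Ly,\qquad y^\top(J_\rho^L)^{-1}y\to\inf_Ly^\top(J_\rho^L)^{-1}y .$$

*Proof.* Let $\rho<\infty$ and $Q=Q_L$, and suppose $y^\top J_\rho(Q)y=0$. Then $y^\top T_Q$ is almost surely constant on the support of (3.1), which contains all subsets of $X_Q$. So $y^\top t(u,X\setminus u)=0$ for all $u\in X_Q$. The GNZ formula gives $\mathrm E[|y^\top t(0^M,X)|\lambda(0^M,X)]=0$, and $y=0$ by (A4). The case $\rho=\infty$ follows because $\mathcal F_Q\subseteq\mathcal G_Q$ implies $J_\infty(Q)\succeq J_\rho(Q)$.

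By Lemma C.1 and stationarity, $J_\rho(Q_{L'})\succeq\lfloor(L'+R)/\ell\rfloor^dJ_\rho(Q_L)$. Thus $J_\rho^{L'}\succeq\{1-o(1)\}J_\rho^L$ as $L'\to\infty$ with $L$ fixed. This inequality and its inverse give the two limits. ∎

For $\rho<\infty$ the suprema are finite by Theorem 3.2. By polarisation, $J_\rho^L$ converges to a finite positive definite matrix $J_\rho$. Adding over the cubes of $A_n$ proves Theorem 4.2(i).

Let $\mathcal K_n=\{k:Q_{L,k}\subseteq A_n\}$. For fixed $L$, this is a disjoint union of boxes in $\mathbb Z^d$ whose sides tend to infinity, and its cardinality is asymptotic to $|A_n|/\ell^d$. Lemma C.1 gives
$$|A_n|^{-1}\mathrm E\|U_{A_n}-U_{A_n^L}\|^2\to\varepsilon_L:=\operatorname{tr}(J_\rho-J_\rho^L),\qquad\lim_{L\to\infty}\varepsilon_L=0. \tag{C.1}$$

### C.2 A conditional central limit theorem

Now let $\rho<\infty$. The pair $(X,D)$ is ergodic because $D$ is mixing. Call $L$ *regular* if the pair is also ergodic under the translations in $\ell\mathbb Z^d$.

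All but countably many $L$ are regular (cf. Pugh and Shub, 1971). Indeed, a nonconstant $\ell\mathbb Z^d$-invariant element of $L^2$ has a nonzero Fourier component at some frequency in $(2\pi/\ell)\mathbb Z^d\setminus\{0\}$, and this component is an eigenfunction of all translations. There are only countably many eigenfrequencies, since $L^2$ is separable. Each nonzero one belongs to $(2\pi/\ell)\mathbb Z^d$ for only countably many $\ell$.

Fix a regular $L$ and put $Y_k=U_{Q_{L,k}}$. By Lemma C.1(ii), $U_{A_n^L}=\sum_{k\in\mathcal K_n}Y_k$, and the summands are independent and centred given $\mathcal G_{A_n^L}$. The mean ergodic theorem gives
$$|A_n|^{-1}\sum_{k\in\mathcal K_n}\mathrm E[Y_k^{\otimes2}\mid\mathcal G_{Q_{L,k}}]\to J_\rho^L\quad\text{in }L^1 .$$
For each $\epsilon>0$, the conditional Lindeberg sum has expectation of order $\mathrm E[\|Y_0\|^2\mathbf 1(\|Y_0\|>\epsilon|A_n|^{1/2})]$, which tends to zero. Applying the Lindeberg–Feller theorem along almost surely convergent subsequences yields
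$$\mathrm E\big[\exp(ih^\top U_{A_n^L}/|A_n|^{1/2})\bigm|\mathcal G_{A_n^L}\big]\to e^{-h^\top J_\rho^Lh/2}\quad\text{in }L^1 .$$

Put $\bar U_n=|A_n|^{-1/2}U_{A_n}$. Since $\mathcal G_{A_n}\subseteq\mathcal G_{A_n^L}$, (C.1) implies
$$\limsup_n\mathrm E\Big|\mathrm E[e^{ih^\top\bar U_n}\mid\mathcal G_{A_n}]-e^{-h^\top J_\rho^Lh/2}\Big|\le\|h\|\varepsilon_L^{1/2}.$$
Let $L\to\infty$ through regular values. The conditional characteristic function converges in $L^1$ to $e^{-h^\top J_\rho h/2}$ for every $h$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, it converges for almost every $h$. Hence the law $\nu_n$ of $\bar U_n$ given $\mathcal G_{A_n}$ satisfies
$$\nu_n\to\mathcal N(0,J_\rho)\quad\text{weakly, in probability}. \tag{C.2}$$
In particular $\bar U_n\xrightarrow{d}\mathcal N(0,J_\rho)$.

### C.3 Quadratic expansion of the likelihood

Weak convergence alone does not control the Laplace transform in (3.3). This is where the second bound of Theorem 3.2 is needed.

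Let $\Lambda_n(h)=\log\int e^{h^\top s}\nu_n(\mathrm ds)$, which is nonnegative by Jensen's inequality. Since $m(A_n)=O(|A_n|)$, Theorem 3.2 shows that $\mathrm E\Lambda_n(2h)$ is bounded. Thus $\Lambda_n(2h)=O_P(1)$. For every $b>0$,
$$0\le e^{\Lambda_n(h)}-\int\min(e^{h^\top s},b)\,\nu_n(\mathrm ds)\le e^{\Lambda_n(2h)}/b .$$
Together with (C.2), this gives $\Lambda_n(h)\to h^\top J_\rho h/2$ in probability.

Every subsequence has a further subsequence along which, almost surely, (C.2) holds and $\Lambda_n(h)$ converges for all $h\in\mathbb Z^p$. Along it, each exponential moment of $\nu_n$ is bounded in $n$, so the Laplace transforms converge locally uniformly together with their derivatives. It follows that, in probability and uniformly on compact sets,
$$\Lambda_n(h)\to\tfrac12h^\top J_\rho h,\qquad\nabla^2\Lambda_n(h)\to J_\rho . \tag{C.3}$$
By (3.3), uniformly on compact sets,
$$\mathsf{CL}_{A_n}(\theta^\star+|A_n|^{-1/2}h)-\mathsf{CL}_{A_n}(\theta^\star)=h^\top\bar U_n-\tfrac12h^\top J_\rho h+o_P(1). \tag{C.4}$$

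The left side is concave, and the maximiser $J_\rho^{-1}\bar U_n$ of the quadratic is tight. With probability tending to one, the left side is larger at this point than anywhere on a sphere of fixed radius around it, so its maximum is attained inside the sphere. The maximiser is unique by (C.3). Therefore
$$|A_n|^{1/2}(\widehat\theta_n-\theta^\star)=J_\rho^{-1}\bar U_n+o_P(1). \tag{C.5}$$
This proves (ii), and (iii) follows from (C.3).

The same argument applies on the subspace $\Theta_0-\theta^\star$. The statistic in (iv) thus equals, up to $o_P(1)$, the squared distance of $J_\rho^{-1/2}\bar U_n$ from $J_\rho^{1/2}(\Theta_0-\theta^\star)$. This converges in law to $\chi_r^2$. ∎

### C.4 Proof of Corollary 4.3

The sequence $A_n=W_n^{L_n}$ is admissible for large $n$, and $|A_n|/|W_n|\to1$. Lemma C.1(i) and Theorem 4.2(i) give $\mathrm E\|U_{W_n}-U_{A_n}\|^2=o(|W_n|)$. The first claim follows from (C.5).

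If $\lambda\le\bar\lambda$, iterating the GNZ formula bounds the $k$th factorial moment of $n(X_Q)$ by $(\bar\lambda|Q|)^k$. Hence $\mathrm E\,2^{n(Z_Q)}\le e^{(\bar\lambda+\rho)|Q|}$. The number of blocks is asymptotic to $|W_n|/L_n^d$, and each has volume $o(\log|W_n|)$. ∎

## D Proof of Theorem 4.4

*Step 1. The inequality.* We use the optimality argument for conditional scores (Godambe, 1976). By (3.1), for $u\in Z_W\setminus x$,
$$\pi_{W,\theta^\star}(x\cup u)=\rho^{-1}\lambda(u,x\cup X_{W^c})\,\pi_{W,\theta^\star}(x).$$
Reindexing the first sum in (3.4) therefore gives, for every function $F$,
$$\mathrm E[s_WF(X_W)\mid\mathcal G_W]=\frac1\rho\,\mathrm E\Big[\sum_{u\in D_W}g(u,X)\lambda(u,X)\Delta_uF(X_W)\Bigm|\mathcal G_W\Big].$$
Taking $F=1$ shows that $s_W$ is centred. Taking for $F$ the coordinates of $T_W$ and using Campbell's formula gives $\mathrm E[s_WU_W^\top]=|W|S$.

For $h\in\mathbb R^p$ put $w=S^{-\top}h$ and $y=\Sigma_\rho h$. Expanding the square,
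$$\lim_n|W_n|^{-1}\mathrm E(w^\top s_{W_n}-y^\top U_{W_n})^2=h^\top(S^{-1}GS^{-\top}-\Sigma_\rho)h. \tag{D.1}$$
This proves the inequality.

*Step 2. Strictness for the Strauss process.* Suppose that (D.1) is zero. Let $Q$ be a cube of diameter $R$. Choose of order $|W_n|$ translates $Q_j$ such that the sets $Q_j\oplus R$ are disjoint subsets of $W_n$, and let $A=\bigcup_jQ_j$.

Up to a $\mathcal G_A$-measurable term, $w^\top s_{W_n}-y^\top U_{W_n}$ is the sum of the variables
$$F_{Q_j}=w^\top s_{Q_j\oplus R}-y^\top U_{Q_j}.$$
Given $\mathcal G_A$, each $F_{Q_j}$ depends only on $X_{Q_j}$, so they are conditionally independent. By stationarity, the limit (D.1) is at least a positive multiple of $\mathrm E\operatorname{Var}[F_Q\mid\mathcal G_Q]$. Thus $F_Q$ is almost surely constant given $\mathcal G_Q$.

For each $N$, the event $n(Z_Q)=n(Z_{Q\oplus R})=N$ has positive probability. On this event all labellings of $Z_Q$ have positive conditional probability. If $k$ of the $N$ points are data, then up to a $\mathcal G_Q$-measurable constant,
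$$F_Q=f(k)-(N-k)\psi(k),\qquad\psi(k)=(w_1+w_2k)\frac{e^{\theta_1^\star+\theta_2^\star k}}{e^{\theta_1^\star+\theta_2^\star k}+\rho},$$
where $f$ does not depend on $N$. This expression takes the same value at $k$ and at $0$ for every $N\ge k$, so $\psi(k)=\psi(0)$. Since $\theta_2^\star<0$, $\psi(k)\to0$ as $k\to\infty$. Hence $\psi\equiv0$, which forces $w=0$ and $h=0$. ∎

## E Proof of Theorem 4.5 and Corollary 4.6

We use the Fock space representation and chaos expansion of Last and Penrose (2011). For square integrable $\Psi(D_W)$ and $g\in L^2$,
$$\operatorname{Var}\Psi=\sum_{k\ge1}\frac{\rho^k}{k!}\int_{W^k}(\mathrm E\Delta^k_{\mathbf u}\Psi)^2\mathrm d\mathbf u,\qquad\mathrm E[I_k(g)\Psi]=\rho^k\int_{W^k}g(\mathbf u)\,\mathrm E\Delta^k_{\mathbf u}\Psi\,\mathrm d\mathbf u. \tag{E.1}$$
Here $I_k$ is the $k$-fold Wiener–Itô integral with respect to the compensated process $D_W$. These integrals are centred, different orders are orthogonal, and $\mathrm EI_k(g)^2\le k!\rho^k\int g^2$. We write $\mathrm E_\xi$ for expectation given $X_{W^c}=\xi$.

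### E.1 The limit of many dummy points

Fix a cube $W$. Increasing $\rho$ amounts to replacing $Z$ by $Z\cup D'$ with an independent $D'$. Conditioning on $(Z,D')$ gives the same law of $X$ as conditioning on $Z$, and it is finer than conditioning on $Z\cup D'$. So $J_\rho(W)$ increases with $\rho$. Also
$$J_\infty(W)-J_\rho(W)=\operatorname{Var}\mathrm E[U_W^\infty\mid\mathcal G_W],$$
and we show that this tends to zero.

Fix $\xi$. Let $\mathrm dx=\sum_k(k!)^{-1}\mathrm du_1\cdots\mathrm du_k$ be the reference measure on configurations in $W$, and let $j$ be the conditional density of $X_W$ relative to it. For $\varphi\in L^1(\mathrm dx)$ put
$$P_\rho\varphi=\sum_{x\subseteq D_W}\rho^{-n(x)}\varphi(x).$$
For bounded $\Phi$, the multivariate Mecke formula gives
$$\mathrm E[\Phi(D_W)P_\rho\varphi]=\int\varphi(x)\,\mathrm E\Phi(x\cup D_W)\,\mathrm dx. \tag{E.2}$$
In particular $\mathrm E|P_\rho\varphi|\le\int|\varphi|$. If $\varphi$ is bounded and supported on $\{n(x)=k\}$, then $P_\rho\varphi$ is a Poisson $U$-statistic with mean $\int\varphi$ and variance $O(1/\rho)$. By linearity and density, $\mathrm E|P_\rho\varphi-\int\varphi|\to0$ for all $\varphi\in L^1$.

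Let $f$ be a coordinate of $U_W^\infty$ and take $\varphi=fj$, so that $\int\varphi=0$. The supremum of (E.2) over $|\Phi|\le1$ gives
$$\mathrm E_\xi\big|\mathrm E_\xi[f\mid Z_W]\big|=\mathrm E|P_\rho\varphi|\to0 .$$
The squares of conditional expectations of $f\in L^2$ are uniformly integrable, so the convergence also holds in mean square. Dominated convergence over $\xi$ yields $J_\rho(W)\uparrow J_\infty(W)$.

By Lemma C.2, $\Sigma_\infty$ exists and
$$\inf_{\rho<\infty}h^\top\Sigma_\rho h=\inf_L\inf_{\rho<\infty}h^\top(J_\rho^L)^{-1}h=\inf_Lh^\top(J_\infty^L)^{-1}h=h^\top\Sigma_\infty h .$$
This proves (i).

### E.2 The lower bound

We use a projection argument of the kind behind the inequality of Stam (1959). The variable
$$Y=\widetilde T_W(Z_W)-\mathrm E[T_W(X_W)\mid\mathcal F_W]=U_W^\infty+M_W$$
is $\mathcal G_W$-measurable. Its two summands are uncorrelated because $\mathrm E[M_W\mid X]=0$. By (B.1) and (E.1),
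$$\operatorname{Var}[M_W\mid X]=\sum_{k\ge0}\frac{\rho^{k+1}}{(k+1)!}\int_W\int_{W^k}\{\Delta^k_{\mathbf v}t(u,X)\}^{\otimes2}\,\mathrm d\mathbf v\,\mathrm du .$$
The bounds in Step 2 of Appendix B show that $\Gamma_\rho$ is finite and, by stationarity, that $|W_n|^{-1}\operatorname{Var}M_{W_n}\to\Gamma_\rho$. The term $k=0$ of $\Gamma_\rho$ is positive definite by (A4).

The matrix $J_\rho(W)$ is the error covariance of the best $\mathcal G_W$-measurable predictor of $U_W^\infty$. It is therefore at most that of the best linear predictor based on $Y$. With $J=J_\infty(W)$ and $C=\operatorname{Var}M_W$, this reads
$$J_\rho(W)\preceq J-J(J+C)^{-1}J=(J^{-1}+C^{-1})^{-1}.$$
Inverting, multiplying by $|W|$ and passing to the limit proves (ii).

### E.3 The upper bound

Assume (A5). By truncation, (4.1) applies to $y^\top T_W$, so $J_\infty(W)\preceq K|W|\,\mathrm E[t(0,X)^{\otimes2}]$. Hence $J_\infty=\lim_LJ_\infty^L$ is finite, $\Sigma_\infty=J_\infty^{-1}$, and (C.1) holds for $\rho=\infty$.

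For a square integrable $f=f(X)$ with $\mathrm E[f\mid\mathcal F_W]=0$, define
$$\alpha_f(u)=\mathrm E[f(X\cup u)\lambda(u,X)\mid\mathcal F_W],\qquad u\in W.$$
By the GNZ formula, for bounded $\varphi$,
$$\int_W\alpha_f(u)\varphi(u)\,\mathrm du=\mathrm E\Big[f\sum_{u\in X_W}\varphi(u)\Bigm|\mathcal F_W\Big]. \tag{E.3}$$

**Lemma E.1.** *For almost every $\xi$, we have $\int_W\alpha_f^2\le K\,\mathrm E_\xi f^2$, and there is a function $\zeta$ of $(X_W,D_W)$ such that $\mathrm E_\xi[\zeta\mid Z_W]=0$, $\mathrm E_\xi[\zeta\mid X_W]=f$ and*
$$\mathrm E_\xi\zeta^2\le\Big(1+\frac{2K^2}{\rho^2}\Big)\mathrm E_\xi f^2+\frac1\rho\int_W\alpha_f^2 .$$

*Proof.* Let $\pi$ be the law of $X_W$ given $\xi$, and let $g\in L^2(\pi)$. By (4.1), the map $\Delta F\mapsto\operatorname{Cov}_\pi(g,F)$, for bounded $F$, is a well defined linear functional on a subspace of $L^2(\mathrm du\otimes\pi)$. Its squared norm is at most $K\operatorname{Var}_\pi g$. Riesz representation on the closure of this subspace gives a bounded linear operator $\mathsf A:L^2(\pi)\to L^2(\mathrm du\otimes\pi)$ with
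$$\operatorname{Cov}_\pi(g,F)=\mathrm E_\xi\int_W\mathsf Ag(u,X_W)\,\Delta_uF(X_W)\,\mathrm du,\qquad\|\mathsf Ag\|^2\le K\operatorname{Var}_\pi g. \tag{E.4}$$

Put $a=\mathsf Af$ and $b(u,\cdot,\cdot)=\mathsf A\{a(u,\cdot)\}$. Then $\|a\|^2\le K\,\mathrm E_\xi f^2$, and $b\in L^2(\mathrm du\otimes\mathrm dv\otimes\pi)$ has $\|b\|^2\le K^2\,\mathrm E_\xi f^2$.

By truncation, (E.4) applies to $F(x)=\sum_{u\in x}\varphi(u)$. Comparison with (E.3) gives $\mathrm E_\xi a(u,X_W)=\alpha_f(u)$ for almost every $u$, which proves the first claim.

Now apply (E.4) to the pair $(f,F)$ and then to each pair $(a(u,\cdot),\Delta_uF)$. For bounded $F$ this gives
$$\mathrm E_\xi[fF]=\int_W\alpha_f(u)\,\mathrm E_\xi\Delta_uF\,\mathrm du+\mathrm E_\xi\int_{W^2}b(u,v,X_W)\,\Delta_v\Delta_uF\,\mathrm du\,\mathrm dv. \tag{E.5}$$
Define
$$\zeta=f-\rho^{-1}I_1(\alpha_f)-\rho^{-2}I_2\{b(\cdot,\cdot,X_W)\}.$$
For bounded $\Phi$, take $F(x)=\mathrm E\Phi(x\cup D_W)$ in (E.5) and use (E.1) conditionally on $X_W$. This gives $\mathrm E_\xi[\zeta\Phi(Z_W)]=0$. The remaining claims follow from the centring, orthogonality and second moment bounds of $I_1$ and $I_2$. ∎

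**Lemma E.2.** *For $W=W_n$ and $f=y^\top U^\infty_{W}$, we have $|W|^{-1}\mathrm E\int_W\alpha_f^2\to(e_1^\top J_\infty y)^2$.*

*Proof.* Regard $\alpha_f$ as a random variable under $\mathrm P$ times the uniform law on $W$, and write $\|\cdot\|_W$ for the corresponding $L^2$ norm. Since $t_1\equiv1$, (E.3) shows that its mean is $e_1^\top J_\infty(W)y/|W|$, which tends to $e_1^\top J_\infty y$. It suffices to show that its distance from the constants tends to zero.

Fix $L$. Put $f_\tau=y^\top U^\infty_{Q_L+\tau}$ for $\tau\in\mathbb R^d$, and
$$f'=\ell^{-d}\int_{\{\tau:\,Q_L+\tau\subseteq W\}}f_\tau\,\mathrm d\tau .$$
This is the average of the block approximations in (C.1) over all shifts of the block grid. The number of blocks in $W$ is asymptotic to $|W|/\ell^d$ uniformly in the shift. Hence $\limsup|W|^{-1}\mathrm E(f-f')^2\le\|y\|^2\varepsilon_L$, with $\varepsilon_L$ taken at $\rho=\infty$. The first claim of Lemma E.1 gives
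$$\limsup_n\|\alpha_f-\alpha_{f'}\|_W^2\le K\|y\|^2\varepsilon_L. \tag{E.6}$$

Since $\mathrm E[f_\tau\mid\mathcal F_{Q_L+\tau}]=0$, (E.3) shows that $\alpha_{f_\tau}$ vanishes almost everywhere outside $Q_L+\tau$. So, for $u$ at distance more than $L\sqrt d$ from $W^c$,
$$\alpha_{f'}(u)=\mathrm E[\eta_u\mid\mathcal F_W],\qquad\eta_u=\ell^{-d}\lambda(u,X)\int_{\{\tau:\,u\in Q_L+\tau\}}f_\tau(X\cup u)\,\mathrm d\tau .$$
The field $\eta$ is stationary. With $\bar\lambda=\sup\lambda$, the Cauchy–Schwarz inequality and the GNZ formula give
$$\mathrm E\eta_0^2\le\ell^{-2d}L^d\,\bar\lambda\,\mathrm E[n(X_{Q_L})f_0^2]<\infty .$$
The same bound applies to $\mathrm E\alpha_{f'}(u)^2$ near the boundary of $W$, where the integral runs over fewer $\tau$.

If $\mathcal B(u,r)\subseteq W$, then
$$\operatorname{Var}\mathrm E[\eta_u\mid\mathcal F_W]\le\operatorname{Var}\mathrm E[\eta_0\mid\mathcal F_{\mathcal B(0,r)}].$$
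The right side tends to zero as $r\to\infty$, by reverse martingale convergence and tail triviality. Thus $\|\alpha_{f'}-\mathrm E\eta_0\|_W\to0$. Combine this with (E.6) and let $L\to\infty$. ∎

To prove (iii), take $f=y^\top U_W^\infty$ and $w\in\mathbb R^p$. Given $\xi$, the difference $U_W-U_W^\infty$ is a function of $Z_W$. So Lemma E.1 gives
$$2\,\mathrm E_\xi[f\,w^\top U_W^\infty]=2\,\mathrm E_\xi[\zeta\,w^\top U_W]\le\mathrm E_\xi\zeta^2+\mathrm E_\xi(w^\top U_W)^2 .$$
Insert the bound on $\mathrm E_\xi\zeta^2$, average over $\xi$, divide by $|W|$ and apply Lemma E.2. We obtain
$$2w^\top J_\infty y-w^\top J_\rho w\le\Big(1+\frac{2K^2}{\rho^2}\Big)y^\top J_\infty y+\frac{(e_1^\top J_\infty y)^2}{\rho}.$$
Choosing $y=\Sigma_\infty h$ and $w=\Sigma_\rho h$ proves (iii). ∎

### E.4 Proof of Corollary 4.6

Put $\bar N_n=|A_n|^{-1/2}\{n(D_{A_n})-\rho|A_n|\}$. For regular $L$, repeat the Lindeberg argument of Appendix C.2 with
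$$Y_k=\big(U_{Q_{L,k}},\ n(D_{Q_{L,k}})-\rho L^d\big),$$
now conditioning on $\mathcal F_{A_n^L}$. These vectors are conditionally independent and centred, and their conditional laws form a stationary ergodic field.

Since $n(D_Q)=n(Z_Q)-e_1^\top T_Q(X_Q)$, we have $\operatorname{Cov}\{U_Q,n(D_Q)\}=-J_\rho(Q)e_1$. The dummy points outside the blocks contribute to $\bar N_n$ a centred term whose variance tends to $\rho(1-L^d/\ell^d)$. Letting $L\to\infty$ and using (C.1),
$$\begin{pmatrix}\bar U_n\\ \bar N_n\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}J_\rho&-J_\rho e_1\\-e_1^\top J_\rho&\rho\end{pmatrix}\right).$$
By (C.5),
$$|A_n|^{1/2}(\check\theta_n-\theta^\star)=J_\rho^{-1}\bar U_n+\rho^{-1}e_1\bar N_n+o_P(1),$$
so the limiting covariance is $\Sigma_\rho-e_1e_1^\top/\rho$.

The upper bound is Theorem 4.5(iii). For the lower bound, note that $e_1^\top\Gamma_\rho e_1=\rho$. The Cauchy–Schwarz inequality then gives $\Gamma_\rho^{-1}\succeq e_1e_1^\top/\rho$, and Theorem 4.5(ii) applies. ∎
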